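# A CRITERION FOR QUADRATIC EXPANSIONS IN OPTIMAL INVESTMENT UNDER SIGMA-BOUNDED SEMIMARTINGALE PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal investment in a semimartingale market with returns $R+\varepsilon\widetilde R$, for relative risk aversion bounded away from zero and infinity. We assume no unbounded profit with bounded risk, a finite base value, sigma-boundedness and a nondegeneracy condition. For the return that the unperturbed optimal strategy earns from $\widetilde R$, we assume bounded jumps, second moments and a lower-tail condition. We prove that the value function has the second-order expansion given by the associated quadratic control problem *if and only if* the perturbed markets have deflators that are differentiable in quadratic mean and have a negligible lower tail. If risk aversion is bounded below by a constant greater than one, the remainder is comparable, up to $o(\varepsilon^2)$, to an excess Hellinger distance. For continuous prices the criterion then becomes an explicit condition on the market price of risk. In a perturbed Heston model, with power utility in this range, we find the exact order of the error when the expansion fails.

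2020 *Mathematics Subject Classification.* 91G10, 93E20, 60G44.

*Key words and phrases.* sensitivity analysis, semimartingale, duality, differentiability in quadratic mean, Hellinger distance.

## 1. Introduction

We ask how maximal expected utility changes when the returns $R$ of the risky assets are replaced by $R+\varepsilon\widetilde R$. The most general answer known to us is due to Mostovyi and Sîrbu [MS24, Theorem 4.15], who give sufficient conditions for a second-order expansion in a multidimensional model with jumps. Our numbered references are to their version of November 27, 2021, which we have not compared with the journal version. Here we give a condition that is necessary and sufficient, and we measure the error when it fails.

We keep three hypotheses of [MS24]: bounds $c_1,c_2$ on the relative risk aversion, sigma-boundedness of $R$ and $\widetilde R$ in units of the optimal wealth, and bounded jumps of the extra return $L$ earned by the unperturbed optimal strategy. We also assume that every market satisfies no unbounded profit with bounded risk (NUPBR), that the base value is finite, and that the perturbation opens no new trading directions. Exponential moments of $L$ are replaced by second moments and a lower-tail condition. Within this class we obtain the following.

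(a) The expansion holds exactly when there are deflators that are differentiable in quadratic mean and have a negligible lower tail (Theorem 4.5). The criterion needs no structure condition, quasi-left continuity, invertible covariance, bounds on the coefficients of $\widetilde R$ relative to $R$, or prescribed form of the dual optimizer.

(b) Up to negligible terms, the remainder is at least a constant times an excess Hellinger distance. If $c_1>1$, the two are comparable (Theorem 4.6).

(c) For continuous prices and $c_1>1$, the criterion reduces to the asymptotics of one truncated moment of the market price of risk (Theorem 6.3).

Proposition 6.4 recovers the expansion of [MS24] for one stock, and for several stocks under an extra domination condition. Section 7.2 shows that some extra condition is needed there. The Appendix shows that the hypothesis on trading directions can always be met by changing the model at $\varepsilon=0$ only.

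The change of measure and numéraire, sigma-boundedness and the quadratic control problems come from [KS06a]. The joint expansion in wealth and parameter comes from [KS06b] and [MS19]. Second-order results for perturbed drifts or numéraires are in [LMŽ18], [MS19] and [Mos20]. The role of nondegeneracy under changes of volatility was observed in [Wes16]. The recent higher-order expansions of [MZ26] and [AKS26] concern preferences and liabilities, not the price dynamics.

Differentiability in quadratic mean is Le Cam's notion [LeC70]. The Scheffé arguments in Section 6 are modelled on its usual verification [vdV98, Lemma 7.6], and Hellinger-optimal martingale measures are studied in [CSL07]. The main new step is Lemma 5.3, which identifies weak limits of normalized wealth deviations in the perturbed markets. It lets us correct an arbitrary deflator without requiring the correction to be dual feasible.

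Sections 2 and 3 set up the model. Section 4 states the theorems and Section 5 proves them. Section 6 gives verifiable conditions, and Section 7 contains examples.

## 2. The model

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},\mathbb P)$ satisfy the usual conditions, with $T<\infty$, $\mathcal F_0$ trivial and $\mathcal F=\mathcal F_T$. The interest rate is zero.

### 2.1. Parametrization of perturbations

Let $R,\widetilde R$ be $\mathbb R^d$-valued semimartingales starting at zero, and set $R^\varepsilon:=R+\varepsilon\widetilde R$. Throughout, $|\varepsilon|$ is small.

**Assumption 2.1.** If $\alpha$ is bounded and predictable and $\alpha\cdot R=0$, then $\alpha\cdot\widetilde R=0$.

### 2.2. Primal problem

**Assumption 2.2.** $U\in C^2(0,\infty)$, $U'>0$, and $0<c_1\le -zU''(z)/U'(z)\le c_2<\infty$ for all $z>0$.

Let $\mathcal X(x,\varepsilon)$ consist of the nonnegative processes $x+H\cdot R^\varepsilon$, and set
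$$u(x,\varepsilon):=\sup_{X'\in\mathcal X(x,\varepsilon)}\mathbb E_{\mathbb P}[U(X'_T)].$$
The expectation is $-\infty$ if the negative part is not integrable.

### 2.3. Dual problem

Let $\mathcal Y(y,\varepsilon)$ consist of the nonnegative càdlàg processes $Y'$ with $Y'_0=y$ such that $X'Y'$ is a supermartingale for all $X'\in\mathcal X(1,\varepsilon)$. Set
$$V(y):=\sup_{z>0}(U(z)-zy),\qquad v(y,\varepsilon):=\inf_{Y'\in\mathcal Y(y,\varepsilon)}\mathbb E_{\mathbb P}[V(Y'_T)].$$

### 2.4. Assumptions on the base model

We fix $x>0$.

**Assumption 2.3.** $u(x,0)<\infty$, and $R^\varepsilon$ satisfies NUPBR for all small $|\varepsilon|$, including $\varepsilon=0$.

We use the duality theorem [KS99, Theorem 2.2], which holds under NUPBR by [CCFM17, Remark 2.5]. If $u(\cdot,\varepsilon)$ is finite at one point, then it is finite, strictly concave and continuously differentiable, and $v(\cdot,\varepsilon)$ is its conjugate. The optimizers $\widehat X(x',\varepsilon)$ and $\widehat Y(y',\varepsilon)$ exist. For $y'=u_x(x',\varepsilon)$,
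$$\widehat Y_T=U'(\widehat X_T)\quad\text{and}\quad\widehat X\widehat Y\text{ is a martingale.}\tag{1}$$

Write $y:=u_x(x,0)$, $X:=\widehat X(x,0)=x\mathcal E(\pi\cdot R)$ and $Y:=\widehat Y(y,0)$. Set
$$\frac{d\mathbb Q}{d\mathbb P}:=\frac{X_TY_T}{xy},\qquad A:=-\frac{X_TU''(X_T)}{U'(X_T)}.$$
**From now on, $\mathbb E$, $L^2$, martingales and compensators refer to $\mathbb Q$ unless stated otherwise.**

## 3. Change of numéraire

We use the transformation of [MS24, Section 3]. For semimartingales $K$ and $N$, with $N$ scalar and $\Delta N>-1$, let
$$K^N:=K-\frac1{1+\Delta N}\cdot[K,N].$$
Then $K=K^N+[K^N,N]$, and $K$ and $K^N$ have the same integrands. Set $S:=R^{\pi\cdot R}$ and $\widetilde S:=\widetilde R^{\pi\cdot R}$.

**Assumption 3.1.** The process $\pi$ is $\widetilde R$-integrable, and $L:=\pi\cdot\widetilde S$ has bounded jumps.

We take $\varepsilon$ so small that $|\varepsilon\Delta L|\le1/2$. By Yor's formula, the strategy $\pi$ produces in the perturbed market the positive wealth
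$$X^\varepsilon:=x\mathcal E(\pi\cdot R^\varepsilon)=X\mathcal E(\varepsilon L).$$
In units of $X^\varepsilon$, the returns are
$$S^\varepsilon:=(R^\varepsilon)^{\pi\cdot R^\varepsilon}=S+\varepsilon F^\varepsilon,\qquad F^\varepsilon:=\widetilde S-\frac{1}{1+\varepsilon\Delta L}\cdot[S+\varepsilon\widetilde S,L].\tag{2}$$

Let $\mathcal C_\varepsilon$ consist of the nonnegative processes $\xi=1+\beta\cdot S^\varepsilon$. Let $\mathcal Z_\varepsilon$ consist of the nonnegative càdlàg $Z$ with $Z_0=1$ such that $\xi Z$ is a supermartingale for all $\xi\in\mathcal C_\varepsilon$. The identity $d(\xi X^\varepsilon)=X^\varepsilon_-(\xi_-\pi+\beta)^\top dR^\varepsilon$ and Bayes' rule give
$$\mathcal X(x,\varepsilon)=X^\varepsilon\,\mathcal C_\varepsilon,\qquad \mathcal Y(y,\varepsilon)=\frac{Y}{\mathcal E(\varepsilon L)}\,\mathcal Z_\varepsilon.\tag{3}$$

## 4. Expansion theorems

### 4.1. Assumptions on the perturbations

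**Assumption 4.1** (sigma-boundedness). $|\Delta S|+|\Delta\widetilde S|$ is dominated by a finite predictable process.

Replacing $(R,\widetilde R,\pi)$ by $(h\cdot R,h\cdot\widetilde R,\pi/h)$, for a predictable $h$ with values in $(0,1]$, changes neither the wealth processes nor $L$. We therefore suppose that $|\Delta S|+|\Delta\widetilde S|\le1$.

**Assumption 4.2.** $L_T^2$ and $[L]_T$ are integrable.

**Assumption 4.3.** There are $\check X^\varepsilon\in\mathcal X(x,\varepsilon)$ with
$$\mathbb Q(\check X^\varepsilon_T<X^\varepsilon_T)+\mathbb E_{\mathbb P}\big[(U(X_T/2)-U(\check X^\varepsilon_T))^+\big]=o(\varepsilon^2).$$

Assumption 4.3 follows from the others if $c_2\le1$, and it is also implied by exponential moments (Proposition 6.1). We call Assumptions 2.1–2.3, 3.1 and 4.1–4.3 the *standing assumptions*. We do not claim that they are necessary.

### 4.2. The quadratic problem

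Since $1\in\mathcal Z_0$, every bounded integral of $S$ is both a supermartingale and a submartingale. So $S$ is a local martingale. Define the closed subspace
$$\mathcal M:=\{(\beta\cdot S)_T:\ \beta\cdot S\text{ is a square-integrable martingale}\}\subset L^2.$$

Let $\Sigma:=[L]+\sum_i([S^i]+[\widetilde S^i])$. We have $\Delta F^\varepsilon=(\Delta\widetilde S-\Delta L\,\Delta S)/(1+\varepsilon\Delta L)$. Hence (2) gives, with $C'$ independent of $\varepsilon$ and $\alpha$,
$$d[\alpha\cdot F^\varepsilon]\le C'|\alpha|^2d\Sigma,\qquad |d(F^\varepsilon-F^0)|\le C'|\varepsilon|\,d\Sigma.\tag{4}$$

The process $F^0=\widetilde S-[S,L]$ has bounded jumps. Let $B$ be its predictable finite-variation part. Let $\kappa$ be the compensator of $\Sigma$ plus the variation of $B$, and write $\langle S\rangle=c\cdot\kappa$ and $B=b\cdot\kappa$.

By Assumption 2.1, integrands with values in $\ker c$ annihilate $\widetilde S$, $S^\varepsilon$ and $B$. In particular, $b$ lies in the range of $c$. With $c^+$ the pseudoinverse, set
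$$I:=\mathbb E\int_0^Tb^\top c^+b\,d\kappa\in[0,\infty].$$
If $I<\infty$, let $\gamma:=(c^+b)\cdot S$ and define
$$Q(s,\varepsilon):=-s^2-\varepsilon^2\,\mathbb E\,[L]_T+\max_{m\in\mathcal M}\mathbb E\big[(1-A)(s+\varepsilon L_T+m)^2-m^2+2\varepsilon\gamma_Tm\big].\tag{5}$$
The coefficient of $m^2$ is $-A\le-c_1$. So the maximizer $\widehat m(s,\varepsilon)$ exists, is unique and is linear in $(s,\varepsilon)$, and $Q$ is a quadratic form. Formula (5) maximizes the second variation that appears in [MS24, Lemma 5.12].

Set $k(s,\varepsilon):=s+\varepsilon L_T+\widehat m(s,\varepsilon)$, and define the remainders
$$r_1(s,\varepsilon):=\frac{u(x(1+s),\varepsilon)-u(x,0)}{xy}-s-\varepsilon\,\mathbb EL_T,\qquad r_2:=r_1-\tfrac12Q.$$

### 4.3. The criterion

For a nonnegative supermartingale $Z$ with $Z_0=1$, and for $\zeta\in L^2$, let
$$\mathsf d(Z,\zeta):=\mathbb E\big(\sqrt{Z_T}-1-\zeta/2\big)^2+1-\mathbb EZ_T.$$
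Thus $\mathsf d(Z,0)=2(1-\mathbb E\sqrt{Z_T})$ is a squared Hellinger distance.

**Definition 4.4.** A family $Z^\varepsilon\in\mathcal Z_\varepsilon$ is *differentiable in quadratic mean* (DQM) if $\mathsf d(Z^\varepsilon,\varepsilon\zeta)=o(\varepsilon^2)$ for some $\zeta\in L^2$.

The lower tail of the deflator associated with $Z$ by (3) is measured by
$$\mathsf t_\varepsilon(Z):=\frac1{xy}\,\mathbb E_{\mathbb P}\Big[\Big(V\Big(\frac{Y_TZ_T}{\mathcal E(\varepsilon L)_T}\Big)-V\Big(\frac{Y_T}2\Big)\Big)^+\Big].$$
Finally, set
$$\mathsf H(\varepsilon):=\max_{\xi\in\mathcal C_\varepsilon}\mathbb E[1-1/\xi_T]=1-\max_{Z\in\mathcal Z_\varepsilon}\big(\mathbb E\sqrt{Z_T}\big)^2.$$
In the second equality, "$\le$" is the Cauchy–Schwarz inequality. Equality follows from (1) for the utility $-1/z$ in the market $S^\varepsilon$ under $\mathbb Q$. Hence
$$\mathsf H(\varepsilon)\le\min_{Z\in\mathcal Z_\varepsilon}\mathsf d(Z,0)\le2\mathsf H(\varepsilon).\tag{6}$$

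**Theorem 4.5.** *Under the standing assumptions, the following are equivalent.*

(a) *$I<\infty$ and, as $(s,\varepsilon)\to0$,*
$$u(x(1+s),\varepsilon)=u(x,0)+xy\big(s+\varepsilon\,\mathbb EL_T+\tfrac12Q(s,\varepsilon)\big)+o(s^2+\varepsilon^2).$$

(b) *There is a DQM family $Z^\varepsilon\in\mathcal Z_\varepsilon$ with $\mathsf t_\varepsilon(Z^\varepsilon)=o(\varepsilon^2)$.*

*They imply*

(c) *$I<\infty$ and $\mathsf H(\varepsilon)=I\varepsilon^2/4+o(\varepsilon^2)$.*

*If $c_1>1$, all three are equivalent, and the requirement on $\mathsf t_\varepsilon$ in (b) can be dropped.*

### 4.4. The size of the remainder

When $I<\infty$, let $\mathsf D(\varepsilon):=(\mathsf H(\varepsilon)-I\varepsilon^2/4)^+$.

**Theorem 4.6.** *Under the standing assumptions, $\liminf_{\varepsilon\to0}\mathsf H(\varepsilon)/\varepsilon^2\ge I/4$. There is a constant $C$, depending only on $c_1$ and $c_2$, such that*
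$$r_1\ge \mathsf H(\varepsilon)/C-O(s^2+\varepsilon^2),\qquad r_2\ge\mathsf D(\varepsilon)/C-o(s^2+\varepsilon^2).$$
*If $c_1>1$, then also*
$$r_1\le C\,\mathsf H(\varepsilon)+O(s^2+\varepsilon^2),\qquad r_2\le C\,\mathsf D(\varepsilon)+o(s^2+\varepsilon^2).$$
*The statements about $r_2$ presuppose $I<\infty$.*

In particular, if $I=\infty$, then $u(x,\cdot)$ has no second-order expansion at zero, whatever the coefficients.

### 4.5. The dual value function and the optimizers

**Theorem 4.7.** *Suppose that the standing assumptions and condition (a) of Theorem 4.5 hold. Let $\hat s=\hat s(t,\varepsilon)$ maximize $Q(s,\varepsilon)-2st$ over $s$. Then*
$$v(y(1+t),\varepsilon)=v(y,0)+xy\big(-t+\varepsilon\,\mathbb EL_T+\tfrac12Q(\hat s,\varepsilon)-\hat st\big)+o(t^2+\varepsilon^2),$$
$$\mathbb E\Big[1\wedge\Big(\log\frac{\widehat X_T(x(1+s),\varepsilon)}{X_T}-k(s,\varepsilon)\Big)^2\Big]=o(s^2+\varepsilon^2),$$
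$$\mathbb E\Big[1\wedge\Big(\log\frac{\widehat Y_T(y(1+t),\varepsilon)}{Y_T}+Ak(\hat s,\varepsilon)\Big)^2\Big]=o(t^2+\varepsilon^2).$$

The last two relations strengthen the differentiability in probability of [MS24, Theorem 4.16].

## 5. Proofs of the expansion theorems

### 5.1. Preliminary results

The standing assumptions hold throughout this section. Constants $C$ depend only on $c_1,c_2$. Constants $C'$ and the symbols $O,o$ may depend on all fixed data.

It suffices to argue along sequences $(s,\varepsilon)\to0$ for which $(s,\varepsilon)/\delta\to(\bar s,\bar\varepsilon)$, where $\delta:=\sqrt{s^2+\varepsilon^2}$. We suppress the index of the sequence and pass to subsequences freely. For $\varepsilon=0$ we take $\check X^0=X$ and $Z^0=1$.

Define the random functions
$$f(z):=\frac{U(zX_T)-U(X_T)}{X_TY_T},\qquad f^*(h):=1+\sup_{z>0}(f(z)-zh)=\frac{V(hY_T)-V(Y_T)}{X_TY_T}.$$
Their expansions at $1$ are
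$$f(e^z)=z+\tfrac12(1-A)z^2+o(z^2),\qquad f^*(e^z)=-z+\tfrac12(A^{-1}-1)z^2+o(z^2).\tag{7}$$
The remainders are $o(z^2)$ for each $\omega$, and are bounded by $Cz^2$ for $|z|\le4$.

Integrating $f'(z/2)\le2^{c_2}f'(z)$ and its dual analogue gives
$$f(z/2)^-\le C(1+f(z)^-),\qquad f^*(h/2)^+\le C(1+f^*(h)^+).\tag{8}$$
If $c_1>1$, then $f^*\le\int_0^1w^{-1/c_1}dw<\infty$.

Let $\lambda:=\log((1+s)\mathcal E(\varepsilon L)_T)$ and $\ell:=\bar s+\bar\varepsilon L_T$. By (3),
$$\Phi:=\sup_{\xi\in\mathcal C_\varepsilon}\mathbb Ef(e^\lambda\xi_T)=\frac{u(x(1+s),\varepsilon)-u(x,0)}{xy}.$$

**Lemma 5.1.** *Let $\rho(z):=z^2\wedge|z|$. Then $\lambda/\delta\to\ell$ a.s., $\rho(\lambda)/\delta^2$ has a fixed integrable majorant, and*
$$\mathbb E\lambda=s-\tfrac12s^2+\varepsilon\,\mathbb EL_T-\tfrac12\varepsilon^2\,\mathbb E\,[L]_T+o(\delta^2).$$
*Consequently, $\lambda1_{\{|\lambda|\le1\}}/\delta\to\ell$ in $L^2$. Moreover, $\mathbb E[|\lambda|;E]=o(\delta^2)$ if $E=\{|\lambda|>\eta\}$ with $\eta>0$ fixed, or if $\mathbb Q(E)=o(\delta^2)$.*

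*Proof.* For $|z|\le1/2$ we have $0\le z-\log(1+z)\le z^2$. So $\lambda=\log(1+s)+\varepsilon L_T-\varepsilon^2W_\varepsilon$, where $0\le W_\varepsilon\le[L]_T$ and $W_\varepsilon\to[L]_T/2$. Hence $\rho(\lambda)\le C\delta^2(1+L_T^2+[L]_T)$. Now use dominated convergence and, for the last claim, the Cauchy–Schwarz inequality on $\{|\lambda|\le1\}$. ∎

When $I<\infty$, set
$$q(m):=\mathbb E[(1-A)(\ell+m)^2-m^2+2\bar\varepsilon\gamma_Tm].$$
Let $\widehat m$ maximize $q$ over $\mathcal M$, and write $k:=\ell+\widehat m$. The first-order condition gives
$$\begin{gathered}\ell-Ak+\bar\varepsilon\gamma_T\in\mathcal M^\perp,\qquad q(\widehat m)=\mathbb E[\ell^2-2A\ell k+Ak^2],\\ q(\widehat m)-q(m)=\mathbb E[A(m-\widehat m)^2].\end{gathered}\tag{9}$$
Let $\bar r:=\Phi-\mathbb E\lambda-\tfrac12\delta^2q(\widehat m)$. By Lemma 5.1, $r_2=\bar r+o(\delta^2)$. For any value of $I$, we have $r_1=\Phi-\mathbb E\lambda+O(\delta^2)$.

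Lemmas 5.4–5.6 will also be applied to an *auxiliary problem*, with the same markets $S^\varepsilon$ but with $f(z)=1-1/z$, $A=c_1=c_2=2$ and $\lambda=\ell=0$. For it, we take $\check\xi=1$ below and omit the tail term. The proofs are otherwise unchanged. Its value is $\mathsf H(\varepsilon)$, and its remainder is
$$\bar r_0=\mathsf H(\varepsilon)-I\varepsilon^2/4+o(\delta^2).$$

Call a bounded predictable $\alpha$ a *test integrand* if $\alpha\cdot S$ and $\alpha\cdot F^0$ are bounded and $\alpha$ vanishes after a stopping time at which $\Sigma+\kappa$ is bounded. We then write $m:=(\alpha\cdot S)_T$ and $m^\varepsilon:=(\alpha\cdot S^\varepsilon)_T$.

**Lemma 5.2.** *These variables $m$ are dense in $\mathcal M$. For a test integrand, $\alpha\cdot S^\varepsilon$ is bounded uniformly in $\varepsilon$, $\|m^\varepsilon-m\|_\infty=O(\varepsilon)$, and*
$$\mathbb Em^\varepsilon=\varepsilon\,\mathbb E\int_0^T\alpha^\top b\,d\kappa+O(\varepsilon^2).$$
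*If $I<\infty$, the expectation on the right equals $\mathbb E[\gamma_Tm]$. In all cases, $\liminf\mathsf H(\varepsilon)/\varepsilon^2\ge I/4$.*

*Proof.* All processes involved have bounded jumps, so density follows by truncation and stopping. The estimates follow from (2) and (4). The identity with $\gamma$ holds because $cc^+b=b$.

Using $\xi=1+\frac\varepsilon2\,\alpha\cdot S^\varepsilon$, we obtain
$$\mathsf H(\varepsilon)\ge\frac{\varepsilon^2}4\,\mathbb E\int_0^T(2\alpha^\top b-\alpha^\top c\alpha)\,d\kappa+o(\varepsilon^2).$$
Take for $\alpha$ stopped versions of $c^+b\,1_{\{|c^+b|\le j\}}$ and use monotone convergence. ∎

**Lemma 5.3.** *Let $\xi\in\mathcal C_\varepsilon$, $Z\in\mathcal Z_\varepsilon$ and $P:=\xi Z$. Suppose that $\mathsf d(Z,0)+\mathsf d(P,0)=O(\delta^2)$. Then every weak limit point in $L^2$ of $2(\sqrt{P_T}-\sqrt{Z_T})/\delta$ belongs to $\mathcal M$.*

*Proof. Step 1: bounded transforms.* Let $\vartheta(z):=z/(1+z)-1/2$. For $z\ge0$,
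$$|\vartheta(z)|\le C|\sqrt z-1|,\qquad|\vartheta(z)-\tfrac12(\sqrt z-1)|\le C(\sqrt z-1)^2.$$
So, for $W\in\{P,Z\}$, both $\mathbb E\vartheta(W_T)$ and $\mathbb E\vartheta(W_T)^2$ are $O(\delta^2)$.

The process $\vartheta(W)$ is a supermartingale bounded by $1/2$. Write its Doob–Meyer decomposition as $N^W-D^W$. Then $\mathbb ED^W_T=O(\delta^2)$, and Itô's formula for the square gives
$$\mathbb E\,[\vartheta(W)]_T\le\mathbb E\vartheta(W_T)^2+\mathbb ED^W_T=O(\delta^2).$$
Since $\Delta D^W\le1$, also $\mathbb E\,[N^W]_T=O(\delta^2)$. Let $\tau:=\inf\{t:(P_t,Z_t)\notin[1/2,2]^2\}$, with $\inf\emptyset=\infty$. The inequalities of Doob and Markov give $\mathbb Q(\tau\le T)=O(\delta^2)$.

*Step 2: reduction to a covariation.* Choose a smooth compactly supported $\Upsilon$ on $\mathbb R^2$ with $\Upsilon(\vartheta(p),\vartheta(z))=p/z-1$ for $p,z\in[1/2,2]$. The process $J:=\Upsilon(\vartheta(P),\vartheta(Z))$ is bounded and equals $\xi-1$ on $[0,\tau)$.

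By Step 1 and Itô's formula, $\mathbb E\,[J]_T=O(\delta^2)$, and in the canonical decomposition $J=N+D$ the expected variation of $D$ is $O(\delta^2)$. The jumps of $D$ are uniformly bounded, so $\mathbb E\,[D]_T$ and $\mathbb E\,[N]_T$ are $O(\delta^2)$ too. Also,
$$\big|J_T-2(\sqrt{P_T}-\sqrt{Z_T})\big|\le C\big((\sqrt{P_T}-1)^2+(\sqrt{Z_T}-1)^2\big).$$
Thus $N_T/\delta$ and $2(\sqrt{P_T}-\sqrt{Z_T})/\delta$ are bounded in $L^2$, and their difference tends to zero in $L^1$. They have the same weak limits, and these have mean zero.

Fix a square-integrable martingale $N^\perp$ with $N^\perp_0=0$ and $N^\perp_T\in\mathcal M^\perp$. Since $D$ is predictable, $[D,N^\perp]$ is a martingale. It therefore suffices to prove
$$\mathbb E[N_TN^\perp_T]=\mathbb E\,[J,N^\perp]_T=o(\delta).\tag{10}$$

*Step 3: control of the integrand.* For the rest of this proof, add $\langle N^\perp\rangle$ to $\kappa$ and adjust $c$ accordingly. Write $\xi=1+\beta\cdot S^\varepsilon$. Since $\ker c$ annihilates $S^\varepsilon$, we may take $\beta$ in the range of $c$.

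Let $E_j$ be the predictable set on which $\kappa\le j$ and all nonzero eigenvalues of $c$ are at least $1/j$. These sets increase to $\Omega\times[0,T]$. Fix $j$ and put
$$h:=\frac{1_{E_j\cap[0,\tau]}}{1\vee|\beta|},\qquad\bar\beta:=h\beta.$$
The process $J':=h\cdot J-\bar\beta\cdot S^\varepsilon$ consists of a single uniformly bounded jump at $\tau$. Hence $\mathbb E\,[J']_T$ and $\mathbb E\,[\bar\beta\cdot S^\varepsilon]_T$ are $O(\delta^2)$.

Let $a:=\mathbb E\int_0^T|\bar\beta|^2d\kappa\le j$. By (2) and (4),
$$a\le j\,\mathbb E\,[\bar\beta\cdot S]_T\le 2j\,\mathbb E\,[\bar\beta\cdot S^\varepsilon]_T+2jC'\varepsilon^2a.$$
Therefore $a=O(\delta^2)$ for fixed $j$.

*Step 4: conclusion.* Decompose
$$J=\bar\beta\cdot S+\varepsilon\bar\beta\cdot F^\varepsilon+J'+(1-h)\cdot J$$
and take expected covariations with $N^\perp$. The first term contributes zero. By the Kunita–Watanabe inequality, the second contributes $O(\varepsilon\delta)$. The third contributes at most $O(\delta)\,\mathbb E[[N^\perp]_T;\tau\le T]^{1/2}=o(\delta)$.

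The absolute value of the fourth contribution is at most
$$(\mathbb E\,[J]_T)^{1/2}\Big(\mathbb E\int_0^T1_{E_j^c}\,d[N^\perp]+\mathbb E\big[[N^\perp]_T;\tau\le T\big]+a\Big)^{1/2},$$
because $|\bar\beta|=1$ on $E_j\cap[0,\tau]\cap\{|\beta|>1\}$. Divide by $\delta$, pass to the limit along the sequence, and then let $j\to\infty$. This proves (10). ∎

### 5.2. Second-order bounds from the primal problem

Let $\check\xi:=\check X^\varepsilon/X^\varepsilon\in\mathcal C_\varepsilon$ and $G:=\{|\lambda|\le1,\ \check\xi_T\ge1\}$. For a test integrand $\alpha$, define
$$g:=e^\lambda(1+\delta m^\varepsilon)1_G+\tfrac12(1\wedge e^\lambda\check\xi_T)1_{G^c}.\tag{11}$$
For small $\delta$, we have $g\le e^\lambda\xi_T$ with $\xi:=\frac12(1+2\delta\alpha\cdot S^\varepsilon)+\frac12\check\xi\in\mathcal C_\varepsilon$. Assumption 4.3, Lemma 5.1 and (8) give
$$\mathbb E[1+|f(g)|;G^c]=o(\delta^2).\tag{12}$$

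**Lemma 5.4.** (i) *If $I<\infty$, then $\mathbb Ef(g)=\mathbb E\lambda+\frac12\delta^2q(m)+o(\delta^2)$. Consequently $\bar r\ge-o(\delta^2)$.*

(ii) *$\Phi\ge\mathbb E\lambda+\mathsf H(\varepsilon)/C-O(\delta^2)$.*

*Proof.* (i) By Lemmas 5.1 and 5.2, $1_G\log g/\delta\to\ell+m$ in $L^2$, and
$$\mathbb E[\log g;G]=\mathbb E\lambda+\delta^2\,\mathbb E[\bar\varepsilon\gamma_Tm-\tfrac12m^2]+o(\delta^2).$$
Apply (7) on $G$ and (12) off $G$. Then let $m\to\widehat m$.

(ii) Let $\xi^*$ attain $\mathsf H(\varepsilon)$, and put $\chi:=(\xi^*_T-1)\wedge2$. Considering $\xi^*_T\le3$ and $\xi^*_T>3$ separately, we see that $\chi-\chi^2/4\ge1-1/\xi^*_T$.

Let $\xi:=(1-\eta)\check\xi+\eta\xi^*$ with $0<\eta\le1/2$. On $G$, (7) gives
$$f(e^\lambda\xi_T)\ge f(e^\lambda(1+\eta\chi))\ge\lambda+\eta\chi-C(\lambda^2+\eta^2\chi^2).$$
Fix $\eta$ with $C\eta\le1/4$. The right side is then at least $\lambda-C\lambda^2+\eta(1-1/\xi^*_T)$. Off $G$ we have $e^\lambda\xi_T\ge g$. Take expectations, using (12), Lemma 5.1 and $1-1/\xi^*_T\le1$. ∎

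**Lemma 5.5.** *Suppose that $I<\infty$ and $\bar r=O(\delta^2)$. Let $\hat g=e^\lambda\hat\xi_T$ attain $\Phi$. By (1) and (3), there are $\mu>0$ and $Z\in\mathcal Z_\varepsilon$ with*
$$\hat h:=f'(\hat g)=\mu e^{-\lambda}Z_T,\qquad\mathbb E[\hat\xi_TZ_T]=1.$$
*With $\hat\zeta:=\ell-Ak-\mathbb E[\ell-Ak]$, we have*
$$\mathsf d(Z,\delta\hat\zeta)+\mathsf t_\varepsilon(Z)+\mathbb E[1\wedge(\log\hat g-\delta k)^2]\le C\bar r+o(\delta^2).$$

*Proof.* Fix a test integrand and take $g$ from (11). By (9), (12) and Lemma 5.4,
$$\Delta:=\Phi-\mathbb Ef(g)+\mathbb E[1+|f(g)|;G^c]=\bar r+\tfrac12\delta^2\,\mathbb E[A(m-\widehat m)^2]+o(\delta^2).$$
Let $\mathsf B:=f(\hat g)-f(g)-\hat h(\hat g-g)\ge0$. Then
$$\mathbb E\mathsf B+(\mu-\mathbb E[\hat hg])=\Phi-\mathbb Ef(g)\le\Delta,$$
and both terms on the left are nonnegative.

*The mass of $Z$.* The tangent inequality $f(g/2)\le f(\hat g)+\hat h(g/2-\hat g)$ reads $\hat hg\le2\mathsf B+2(f(g)-f(g/2))$. By (8), $\mathbb E[\hat hg;G^c]\le C\Delta$. Therefore
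$$\mu\,\mathbb E[Z_T(1+\delta m^\varepsilon);G]\ge\mu-C\Delta.$$
We also have $\mathbb E[Z_T(1+i\delta m^\varepsilon)]\le1$ for $i=1,2$. The case $i=1$ bounds the mass off $G$. The case $i=2$, with $1=2(1+\delta m^\varepsilon)-(1+2\delta m^\varepsilon)$, bounds the total mass from below. We obtain
$$\mu\,\mathbb E[Z_T;G^c]+\mu(1-\mathbb EZ_T)\le C\Delta.\tag{13}$$

*The quadratic mean.* On $G$, $g$ and $f'(g)$ lie in $[1/C,C]$, and
$$\mathsf B=\int_{f'(g)}^{\hat h}\big(g-(f')^{-1}(w)\big)\,dw.$$
Assumption 2.2 therefore gives $\rho(\hat h-f'(g))\le C\mathsf B$ on $G$, and hence
$$\big(\sqrt{\hat h}-\sqrt{f'(g)}\big)^2+1\wedge\log^2(\hat g/g)\le C\mathsf B\quad\text{on }G.\tag{14}$$
Put $\chi:=\ell-A(\ell+m)$. Then $1_G(\sqrt{e^\lambda f'(g)}-1)/\delta\to\chi/2$ in $L^2$. From (13) and (14),
$$\big\|\sqrt{\mu Z_T}-1-\delta\chi/2\big\|_2\le C\sqrt\Delta+o(\delta).$$
By (13), $\|\sqrt{\mu Z_T}\|_2^2=\mu+O(\delta^2)$. Comparing norms gives $|\sqrt\mu-1-\delta\,\mathbb E\chi/2|\le C\sqrt\Delta+o(\delta)$. In particular, $\mu\to1$. Dividing by $\sqrt\mu$ and using (13) and (14) again,
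$$\mathsf d\big(Z,\delta(\chi-\mathbb E\chi)\big)+\mathbb E\big[1\wedge(\log\hat g-\delta(\ell+m))^2\big]\le C\Delta+o(\delta^2).\tag{15}$$

*The tail.* Let $h:=Z_T/\mathcal E(\varepsilon L)_T=(1+s)\hat h/\mu$. We have $f^*(\hat h)=\mathsf B+1+f(g)-\hat hg\le\mathsf B+C$. So (8) gives
$$\mathsf t_\varepsilon(Z)\le C\,\mathbb E\mathsf B+C\,\mathbb Q(h<1/2).$$
For small $\delta$, $h<1/2$ forces $|\lambda|>1/10$ or $\sqrt{Z_T}<4/5$. By Lemma 5.1 and (15), this has probability at most $C\Delta+o(\delta^2)$.

The constants $C$ do not depend on the test integrand. Letting $m\to\widehat m$ finishes the proof. ∎

### 5.3. Second-order bounds from the dual problem

**Lemma 5.6.** *Let $Z\in\mathcal Z_\varepsilon$. Put $\mathsf t:=0$ if $c_1>1$, and $\mathsf t:=\mathsf t_\varepsilon(Z)$ otherwise.*

(i) *$\Phi\le\mathbb E\lambda+C(\mathsf d(Z,0)+\mathsf t)+O(\delta^2)$.*

(ii) *Let $I<\infty$, fix $\zeta\in L^2$, and put $\mathsf d:=\mathsf d(Z,\delta\zeta)$. If $\mathsf d+\mathsf t=O(\delta^2)$, then $\bar r\le C(\mathsf d+\mathsf t)+o(\delta^2)$.*

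*Proof.* Let $z:=2(\sqrt{Z_T}-1)$, so that $-\mathbb Ez=\mathsf d(Z,0)$. Let $\mathsf T:=(f^*(Z_T/\mathcal E(\varepsilon L)_T)-f^*(1/2))^+$, or $\mathsf T:=0$ if $c_1>1$. Then $\mathbb E\mathsf T=\mathsf t$.

Take $\xi\in\mathcal C_\varepsilon$ and put $P:=\xi Z$. For every random variable $a$ with $|a|\le1/2$, Fenchel's inequality gives
$$f(e^\lambda\xi_T)\le\Psi+P_T(1+a)-1,\qquad\Psi:=f^*\big(e^{-\lambda}Z_T(1+a)\big).\tag{16}$$
We claim that
$$\Psi\le\lambda-z-a+C\big(\rho(\lambda)+z^2+a^2+\mathsf T\big).\tag{17}$$
On $G':=\{|\lambda|\le1,\ |z|\le1\}$ this follows from (7). Off $G'$, we have $\rho(\lambda)+z^2\ge1$, and $\Psi\le C(1+\mathsf T)$ by (8) or by the upper bound on $f^*$. Taking $a=0$ proves (i).

For (ii), note that $\Phi<\infty$ by (i), and let $\xi$ be optimal.

*Step 1: an a priori estimate.* Take $a=-\eta\psi$, where $\psi:=(P_T-1)/(P_T+1)$ and $0<\eta\le1/2$. By (16) and (17),
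$$\Phi\le\mathbb E\lambda+O(\delta^2)-(1-\mathbb EP_T)-\eta\,\mathbb E[(P_T-1)\psi]+C\eta^2\,\mathbb E\psi^2.$$
The variable $(P_T-1)\psi$ dominates both $\psi^2$ and $(\sqrt{P_T}-1)^2$. Fix $\eta$ with $C\eta\le1/2$. Since $\Phi\ge\mathbb E\lambda-O(\delta^2)$ by Lemma 5.4, we get $\mathsf d(P,0)=O(\delta^2)$.

*Step 2: weak limits.* Along a subsequence, $z/\delta$ converges weakly in $L^2$. Replacing $\zeta$ by this limit increases $\mathsf d$ by at most $o(\delta^2)$. So we may assume that $z/\delta\rightharpoonup\zeta$. By Lemma 5.3, we may also assume that $2(\sqrt{P_T}-1)/\delta\rightharpoonup\zeta+w$ with $w\in\mathcal M$.

For a test integrand and a small fixed $\eta'>0$, we have $\mathbb E[Z_T(1\pm\eta'm^\varepsilon)]\le1$. Hence $|\mathbb E[Z_Tm^\varepsilon]|\le(1-\mathbb EZ_T)/\eta'=O(\delta^2)$. Since $Z_T=1+z+z^2/4$, Lemma 5.2 yields $\mathbb E[(\bar\varepsilon\gamma_T+\zeta)m]=0$. With (9), this gives
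$$\nu^*:=\ell-Ak-\zeta\in\mathcal M^\perp.$$

*Step 3: the correction.* Take $a=\delta\nu$ for a fixed bounded random variable $\nu$. On $G'$, (7) gives
$$\Psi=\lambda-z-a+\mathsf q(\lambda,z,a)+\varpi\,(\lambda^2+z^2+a^2),$$
where $|\varpi|\le C$, $\varpi\to0$ in probability, and
$$\mathsf q(\lambda,z,a):=\tfrac14z^2+\tfrac12a^2+\tfrac12(A^{-1}-1)(z+a-\lambda)^2.$$

Write $z=\delta\zeta+z'$. Then $\mathbb E(z')^2\le4\mathsf d$ and $z'/\delta\rightharpoonup0$. The variables $1_{G'}\lambda/\delta$, $1_{G'}\zeta$ and $1_{G'}\nu$ converge strongly in $L^2$. So the terms of $\mathsf q$ that are linear in $z'$ contribute $o(\delta^2)$.

The term quadratic in $z'$ and the term with $\varpi$ contribute at most $C\mathsf d+o(\delta^2)$. Off $G'$ we use (17), Lemma 5.1 and $\mathbb Q(G')\to1$. Altogether,
$$\mathbb E\Psi\le\mathbb E\lambda-\mathbb Ez-\delta\,\mathbb E\nu+\delta^2\,\mathbb E\mathsf q(\ell,\zeta,\nu)+C(\mathsf d+\mathsf t)+o(\delta^2).$$
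Furthermore, by Steps 1 and 2,
$$-\mathbb Ez=\tfrac14\delta^2\,\mathbb E\zeta^2+\mathsf d+o(\delta^2),$$
$$\mathbb E[P_T(1+\delta\nu)]-1\le\delta\,\mathbb E\nu+\delta^2\,\mathbb E[(\zeta+w)\nu]+o(\delta^2).$$
Substituting in (16),
$$\Phi\le\mathbb E\lambda+\tfrac12\delta^2\,\mathbb E\big[(\zeta+\nu)^2+(A^{-1}-1)(\zeta+\nu-\ell)^2+2w\nu\big]+C(\mathsf d+\mathsf t)+o(\delta^2).$$
The constant $C$ does not depend on $\nu$. Let $\nu\to\nu^*$ in $L^2$. Since $\mathbb E[w\nu^*]=0$, the expectation of the bracket tends to
$$\mathbb E[(\ell-Ak)^2+(A-A^2)k^2]=q(\widehat m),$$
by (9). This proves (ii). ∎

### 5.4. Matching the bounds

*Proof of Theorem 4.6.* The first assertion is in Lemma 5.2. The bounds on $r_1$ follow from Lemmas 5.4(ii) and 5.6(i), with (6).

Let $I<\infty$. Then $\mathsf D=\bar r_0+o(\delta^2)$. Along a subsequence, either $\bar r=O(\delta^2)$ or $\bar r/\delta^2\to\infty$.

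In the first case, take $Z$ from Lemma 5.5 and insert it in Lemma 5.6(ii) for the auxiliary problem. This gives $\bar r_0\le C\bar r+o(\delta^2)$. In the second case, the lower bound on $r_1$ gives $\mathsf D\le\mathsf H\le C\bar r$ eventually. This proves the lower bound on $r_2$.

If $c_1>1$, we exchange the two problems. When $\bar r_0=O(\delta^2)$, we apply Lemma 5.5 to the auxiliary problem and Lemma 5.6(ii) to the original one. When $\bar r_0/\delta^2\to\infty$, the upper bound on $r_1$ suffices. ∎

*Proof of Theorem 4.5.* Assume (b), without the tail requirement if $c_1>1$. By (6), $\mathsf H=O(\varepsilon^2)$, so $I<\infty$ by Lemma 5.2. Also $\mathsf d(Z^\varepsilon,\delta\bar\varepsilon\zeta)=o(\delta^2)$. Lemmas 5.4(i) and 5.6(ii) give $\bar r=o(\delta^2)$, which is (a).

Assume (a), and apply Lemma 5.5 with $s=0$. By linearity, $\delta\hat\zeta=\varepsilon\zeta$ with the same $\zeta$ for both signs of $\varepsilon$. This gives (b). The statements about (c) follow from Theorem 4.6. ∎

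*Proof of Theorem 4.7.* The claim for $\widehat X$ is contained in Lemma 5.5. By conjugacy,
$$\frac{v(y(1+t),\varepsilon)-v(y,0)}{xy}=-t+\varepsilon\,\mathbb EL_T+\max_{s>-1}\big(r_1(s,\varepsilon)-st\big).$$
The function being maximized is concave in $s$, and $Q(s,0)=-\min_{m\in\mathcal M}\mathbb E[A(s+m)^2]\le-c_1s^2$. Using (a), compare its values at $\hat s$ and $\hat s\pm\eta(|t|+|\varepsilon|)$ for arbitrary $\eta>0$. It follows that the maximizer is $s^*=\hat s+o(|t|+|\varepsilon|)$. This gives the expansion of $v$.

By (1), $\widehat Y_T(y(1+t),\varepsilon)/Y_T=f'(\widehat X_T(x(1+s^*),\varepsilon)/X_T)$. The function $z\mapsto\log f'(e^z)$ is $c_2$-Lipschitz with derivative $-A$ at zero. The claim for $\widehat Y$ follows by dominated convergence. ∎

## 6. Verifiable conditions

**Proposition 6.1.** *Given the other standing assumptions, each of the following implies Assumption 4.3.*

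(i) *$c_2\le1$.*

(ii) *$|L_T|+[L]_T$ has a finite exponential moment.*

(iii) *$c_2>1$, $\sup_t|L_t|\in L^2$, and $\mathbb E[(X_T/X_\tau)^{c_2-1}\mid\mathcal F_\tau]$ is bounded uniformly over stopping times $\tau\le T$.*

*Proof.* Take $s=0$. For (i) and (ii), let $\check X^\varepsilon=X^\varepsilon$. The variable $(f(1/2)-f(e^\lambda))^+$ vanishes unless $\lambda<-\log2$. In case (i) it is at most $|\lambda|$, and Lemma 5.1 applies. In case (ii) it is at most $e^{c_2|\lambda|}$, and $|\lambda|\le|\varepsilon|(|L_T|+[L]_T)$. Its expectation is then exponentially small in $1/|\varepsilon|$.

For (iii), let $\check X^\varepsilon$ be $X^\varepsilon$ stopped at $\tau:=\inf\{t:\mathcal E(\varepsilon L)_t\le3/4\}$. Since $|\log\mathcal E(\varepsilon L)|\le|\varepsilon|\sup_t|L_t|+\varepsilon^2[L]_T$, we have $\mathbb Q(\tau\le T)=o(\varepsilon^2)$. Only this event contributes. On it, $\check X^\varepsilon_T\ge\frac38X_\tau$, so $f(1/2)-f(\check X^\varepsilon_T/X_T)\le C(X_T/X_\tau)^{c_2-1}$. Now condition on $\mathcal F_{\tau\wedge T}$. ∎

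**Lemma 6.2.** *Let $Z^\varepsilon=\mathcal E(K^\varepsilon)\in\mathcal Z_\varepsilon$. Let $\bar K^\varepsilon$ be martingales starting at zero, with $\Delta\bar K^\varepsilon\ge-1$, such that $\bar K^\varepsilon/\varepsilon$ converges in $\mathcal H^2$. If the paths of $K^\varepsilon$ and $\bar K^\varepsilon$ differ with probability $o(\varepsilon^2)$, then $(Z^\varepsilon)$ is DQM.*

*Proof.* Let $\zeta$ be the terminal value of the limit. Let $\bar Z$ be $\mathcal E(\bar K^\varepsilon)$ stopped when its distance from $1$ first reaches $1/2$. Then $\bar Z-1$ is an integral with respect to $\bar K^\varepsilon$ whose integrand is bounded by $3/2$. So $\mathbb E\bar Z_T=1$ and $\sup_t|\bar Z_t-1|\to0$ in $L^2$.

By dominated convergence, $(\bar Z_T-1)/\varepsilon\to\zeta$ in $L^2$, and hence $2(\sqrt{\bar Z_T}-1)/\varepsilon\to\zeta$ in $L^2$. In particular, $\mathbb Q(|\bar Z_T-1|\ge1/2)=o(\varepsilon^2)$.

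Thus $E:=\{Z^\varepsilon_T\ne\bar Z_T\}$ satisfies $\mathbb E[1+\bar Z_T;E]=o(\varepsilon^2)$. It follows that $\mathbb E[Z^\varepsilon_T;E^c]=1-o(\varepsilon^2)$, and so $\mathbb E[Z^\varepsilon_T;E]=o(\varepsilon^2)$. Hence $\mathsf d(Z^\varepsilon,\varepsilon\zeta)=o(\varepsilon^2)$. ∎

Suppose now that the canonical decomposition of $S^\varepsilon$ under $\mathbb Q$ satisfies
$$S^\varepsilon=M^\varepsilon+\int_0^\cdot d\langle M^\varepsilon\rangle\theta^\varepsilon,\qquad\Lambda^\varepsilon:=\int_0^\cdot(\theta^\varepsilon)^\top d\langle M^\varepsilon\rangle\theta^\varepsilon<\infty,\qquad(\theta^\varepsilon)^\top\Delta M^\varepsilon\le1.\tag{18}$$
For continuous $R$ and $\widetilde R$, this is the standard structure condition implied by NUPBR. Consider the condition
$$I<\infty\quad\text{and}\quad\mathbb E[1\wedge\Lambda^\varepsilon_T]=I\varepsilon^2+o(\varepsilon^2).\tag{19}$$
We write $\asymp$ for equality up to constant factors.

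**Theorem 6.3.** *Let the standing assumptions and (18) hold.*

(i) *Condition (19) implies that $Z^\varepsilon:=\mathcal E(-\theta^\varepsilon\cdot M^\varepsilon)$ is a DQM family.*

(ii) *If $R$ and $\widetilde R$ are continuous, then $\mathsf H(\varepsilon)\asymp\mathbb E[1\wedge\Lambda^\varepsilon_T]$, and condition (c) of Theorem 4.5 implies (19).*

*In particular, for continuous $R,\widetilde R$ and $c_1>1$, condition (a) of Theorem 4.5 is equivalent to (19).*

*Proof.* By the product rule and the Ansel–Stricker theorem, $Z^\varepsilon\in\mathcal Z_\varepsilon$. Write $\langle M^\varepsilon\rangle=c_\varepsilon\cdot\kappa$, and let $\varepsilon b_\varepsilon\cdot\kappa$ be the drift of $S^\varepsilon$. We may take $\theta^\varepsilon=\varepsilon c_\varepsilon^+b_\varepsilon$.

By (4), $c_\varepsilon\to c$, $b_\varepsilon\to b$, and the $\kappa$-density of $\langle M^\varepsilon-S\rangle$ tends to zero. Since $\ker c\subset\ker c_\varepsilon$, also $c_\varepsilon^+\to c^+$.

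Let $\bar K:=-1_{\{\Lambda^\varepsilon\le1\}}\theta^\varepsilon\cdot M^\varepsilon$ and $\bar\Lambda:=\langle\bar K\rangle=\varepsilon^2p_\varepsilon\cdot\kappa$. Then $\bar\Lambda_T\le1\wedge\Lambda^\varepsilon_T$. Along any sequence with $\Lambda^\varepsilon_T\to0$ a.s.,
$$p_\varepsilon\to p:=b^\top c^+b,\qquad\frac{d\langle\bar K/\varepsilon+\gamma\rangle}{d\kappa}\to0,\qquad\mathbb Q\otimes\kappa\text{-a.e.}\tag{20}$$

(i) Under (19), every sequence has a subsequence on which (20) holds. Fatou's and Scheffé's lemmas give $p_\varepsilon\to p$ in $L^1(\mathbb Q\otimes\kappa)$. Hence $\bar K/\varepsilon\to-\gamma$ in $\mathcal H^2$.

The variables $(1\wedge\Lambda^\varepsilon_T)/\varepsilon^2$ dominate $\bar\Lambda_T/\varepsilon^2$ and have the same limiting mean, so they also converge in $L^1$. Uniform integrability gives $\mathbb Q(\Lambda^\varepsilon_T>1)=o(\varepsilon^2)$. Lemma 6.2 applies.

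(ii) Now $\bar\Lambda=1\wedge\Lambda^\varepsilon$. For $N:=\mathcal E(\pm\bar K/2)-1$, Itô's formula for $e^{-2\bar\Lambda}N^2$ gives $\mathbb EN_T^2\le2e^2\,\mathbb E\bar\Lambda_T$. By the Cauchy–Schwarz inequality,
$$\mathbb E\int_0^T\mathcal E(\pm\bar K/2)\,d\bar\Lambda=\mathbb E[(1+N_T)\bar\Lambda_T]\le C\,\mathbb E\bar\Lambda_T.\tag{21}$$
Since $\sqrt{Z^\varepsilon_T}\ge\mathcal E(\bar K/2)_T(1-\bar\Lambda_T)$, (6) and (21) give $\mathsf H\le C\,\mathbb E\bar\Lambda_T$.

Next, let $\xi:=\mathcal E(\frac12 1_{\{\Lambda^\varepsilon\le1\}}\theta^\varepsilon\cdot S^\varepsilon)\in\mathcal C_\varepsilon$. Then $\xi=\mathcal E(-\bar K/2)e^{\bar\Lambda/2}$ and $1/\xi=\mathcal E(\bar K/2)e^{-\bar\Lambda/4}$. Hence
$$\mathbb E\int_0^T\xi^{-1}d\bar\Lambda=4\,\mathbb E[1-1/\xi_T]\le4\mathsf H,\qquad\mathbb E\int_0^T\xi\,d\bar\Lambda\le C\,\mathbb E\bar\Lambda_T.\tag{22}$$
The Cauchy–Schwarz inequality gives $\mathbb E\bar\Lambda_T\le C\mathsf H$.

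Finally, assume (c). Along a subsequence, (20) holds and $\xi\to1$ uniformly a.s. By (22), $\sqrt{p_\varepsilon/\xi}\to\sqrt p$ strongly in $L^2(\mathbb Q\otimes\kappa)$, while $\sqrt{p_\varepsilon\xi}$ is bounded there and so converges weakly to $\sqrt p$. Their inner product $\mathbb E\bar\Lambda_T/\varepsilon^2$ therefore tends to $I$. ∎

We now compare with [MS24]. In that paper, under $\mathbb P$,
$$R=M+\int_0^\cdot d\langle M\rangle\boldsymbol\lambda,\qquad\widetilde R=\phi\cdot M+M^\perp+\int_0^\cdot d\langle M\rangle\boldsymbol\zeta,\qquad Y=y\mathcal E(H).$$
Here $M$, $M^\perp$ and $H$ are locally square-integrable martingales, $\phi$ is bounded, and $\mathbf A:=d\langle M\rangle/d\operatorname{tr}\langle M\rangle$ is invertible. Let $\mathbf g$ be the process in (25) there, so that $\int d\langle M\rangle\mathbf g$ is the $\mathbb P$-drift of $\widetilde R+[\widetilde R,H]$. Put $\mathbf g^\varepsilon:=\mathbf A^{-1}(\mathrm{Id}+\varepsilon\phi)^{-1}\mathbf A\mathbf g$.

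**Proposition 6.4.** *Assume the hypotheses of [MS24, Theorem 4.11], and suppose that, uniformly for small $\varepsilon$,*
$$(\mathbf g^\varepsilon)^\top d[M]\,\mathbf g^\varepsilon\le C'\,\mathbf g^\top d[M]\,\mathbf g.\tag{23}$$
*This is automatic for $d=1$. Then the standing assumptions and condition (b) of Theorem 4.5 hold.*

*Proof.* Let $\Gamma^\varepsilon:=\mathbf g^\varepsilon\cdot M^H$. By hypothesis, $L$ and $\Gamma^0$ have bounded jumps, and $|L_T|+[L]_T+[\Gamma^0]_T$ has an exponential moment. By (23), $d[\Gamma^\varepsilon]\le C'd[\Gamma^0]$.

The choice of $\mathbf g^\varepsilon$ cancels the $\mathbb P$-drift of $R^\varepsilon+[R^\varepsilon,H-\varepsilon\mathbf g^\varepsilon\cdot M]$. So $y\mathcal E(H-\varepsilon\mathbf g^\varepsilon\cdot M)=Y\mathcal E(-\varepsilon\Gamma^\varepsilon)$ is a positive local martingale deflator, and NUPBR holds. Assumption 2.1 follows from Assumptions 4.1 and 4.5 of [MS24]. Assumption 4.3 follows from Proposition 6.1(ii), and the remaining standing assumptions are immediate.

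The corresponding element of $\mathcal Z_\varepsilon$ is $Z^\varepsilon=\mathcal E(\varepsilon N^\varepsilon)$, where $N^\varepsilon:=L-\Gamma^\varepsilon-\varepsilon[L,\Gamma^\varepsilon]$. These are $\mathbb Q$-local martingales with uniformly bounded jumps, and $[N^\varepsilon]_T\le C'([L]_T+[\Gamma^0]_T)$. By dominated convergence they are Cauchy in $\mathcal H^2$. Lemma 6.2 gives DQM.

The proof of [MS24, Lemma 5.1] shows that $\mathbb Ee^{aN^\varepsilon_T}\le(\mathbb Ee^{4a^2[N^\varepsilon]_T})^{1/2}$ when $|a\Delta N^\varepsilon|\le1/4$. Hence $h:=Z^\varepsilon_T/\mathcal E(\varepsilon L)_T$ satisfies $|\log h|\le|\varepsilon|W_\varepsilon$, where the $W_\varepsilon$ have a uniformly bounded exponential moment. So $\mathsf t_\varepsilon(Z^\varepsilon)\le\mathbb E[h^{-1/c_1};h<1/2]=o(\varepsilon^2)$. ∎

## 7. Examples

### 7.1. Perturbations of the Heston model

Let $W,W'$ be Brownian motions with constant correlation, and let $W^\perp$ be a Brownian motion independent of both. For $a_0,a_1,a_2,\mathsf v_0>0$ and $\mu\in\mathbb R$, consider
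$$dR=\mu\mathsf v\,dt+\sqrt{\mathsf v}\,dW,\qquad d\mathsf v=(a_0-a_1\mathsf v)\,dt+a_2\sqrt{\mathsf v}\,dW',\qquad\widetilde R_t=W^\perp_t+t.$$
Let $U(z)=z^{1-c_1}/(1-c_1)$ with $c_1>1$, and let $\nu:=2a_0/a_2^2$ be the Feller index. Since $1/\mathsf v$ is unbounded, Assumption 4.5 of [MS24] fails for every $\nu$.

By the explicit solution in [KMK10], $\pi$ is deterministic and bounded, and $XY=X^{1-c_1}\exp(\varphi_0(t)+\varphi_1(t)\mathsf v)$ with continuously differentiable $\varphi_0,\varphi_1$. By Girsanov's theorem, $W^\perp$ remains a Brownian motion under $\mathbb Q$, and $\mathsf v$ solves the same equation with $a_1$ replaced by a bounded function of time.

Thus $L=\pi\cdot\widetilde R$ is Gaussian under $\mathbb Q$. The squared Sharpe ratio of $R^\varepsilon$ is at most $\mu^2\mathsf v+1$, so the standing assumptions hold. From (2),
$$I=\mathbb E\int_0^T\frac{dt}{\mathsf v_t},\qquad\Lambda^\varepsilon_T=\varepsilon^2\int_0^T\frac{(1-\varepsilon\pi_t)^2}{\mathsf v_t+\varepsilon^2}\,dt\le4T.$$

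Up to deterministic changes of time and scale, $\mathsf v$ is a squared Bessel process of dimension $2\nu$. By the formula for its transition density, its expected occupation density on $[0,T]$ is $\asymp w^{\nu-1}$ as $w\downarrow0$.

If $\nu>1$, then $I<\infty$ and (19) follows by dominated convergence. So the quadratic expansion holds. If $\nu\le1$, Theorems 4.6 and 6.3 give
$$u(x,\varepsilon)-u(x,0)-\varepsilon xy\int_0^T\pi_t\,dt\ \asymp\ \varepsilon^2\int_0^1\frac{w^{\nu-1}\,dw}{w+\varepsilon^2}\ \asymp\ \begin{cases}\varepsilon^2\log(1/|\varepsilon|),&\nu=1,\\ |\varepsilon|^{2\nu},&\nu<1.\end{cases}$$
In this model, $u(x,\cdot)$ therefore has a second-order expansion at zero exactly when $\nu>1$. It is differentiable there exactly when $\nu>1/2$.

### 7.2. Condition (23) cannot simply be omitted

Let $U=\log$, and let $W^1,W^2$ be independent Brownian motions. Put $\sigma_t=1$ for $t\le T/2$ and $\sigma_t=1\wedge|W^2_{T/2}|$ afterwards. Set
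$$R_t=\Big(W^1_t,\ \int_0^t\sigma_r\,dW^2_r+\int_0^t\sigma_r^2\,dr\Big),\qquad\widetilde R_t=(t,\ W^1_t).$$
In the notation preceding Proposition 6.4,
$$\pi=\boldsymbol\lambda=(0,1)^\top,\qquad\mathbf g=\boldsymbol\zeta=(1,0)^\top,\qquad\phi=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad M^\perp=0.$$
Moreover, $\mathbb Q=\mathbb P$ and $L=\Gamma^0=W^1$. All hypotheses of Theorem 4.11 in the 2021 version of [MS24] hold.

However, $dR^{\varepsilon,2}-\varepsilon\,dR^{\varepsilon,1}=\sigma\,dW^2+(\sigma^2-\varepsilon^2)\,dt$. For every $\varepsilon\ne0$, therefore,
$$u(x,\varepsilon)=\log x+\frac12\,\mathbb E\int_0^T\Big(\varepsilon^2+\frac{(\sigma_t^2-\varepsilon^2)^2}{\sigma_t^2}\Big)dt=\infty.$$
So Theorems 4.11 and 4.15 of that version need an extra hypothesis when $d\ge2$. The step that fails is estimate (108) there, of which (23) is a differential form.

The criterion detects this failure. The standing assumptions hold and $I=0$, but $\Lambda^\varepsilon_T=\varepsilon^4\int_0^T\sigma_t^{-2}dt$. Hence $\mathbb E[1\wedge\Lambda^\varepsilon_T]\asymp\varepsilon^2$, which violates (19).

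## Appendix: reduction to Assumption 2.1

Without Assumption 2.1, the value function can jump at zero. An example is $R_t=(W^1_t+t,0)$ with $\widetilde R_t=(0,W^2_t+t)$. The following predictable version of the shuffle algorithm for matrix pencils [Lue78] supplies another base model. The theorems apply to it whenever it satisfies the remaining standing assumptions.

**Proposition A.1.** *For any $\mathbb R^d$-valued semimartingales $R,\widetilde R$ starting at zero, there is a pair satisfying Assumption 2.1 that generates the same sets $\mathcal X(x,\varepsilon)$ for all $\varepsilon\ne0$.*

*Proof.* Under a suitable equivalent measure, $(R,\widetilde R)$ is special with a square-integrable martingale part [Pro04, Chapter IV]. Its drift and covariance densities with respect to a common clock give predictable matrices $\mathbf D,\widetilde{\mathbf D}$ such that, for bounded predictable $\alpha,\tilde\alpha$,
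$$\alpha\cdot R+\tilde\alpha\cdot\widetilde R=0\quad\Longleftrightarrow\quad\mathbf D\alpha+\widetilde{\mathbf D}\tilde\alpha=0\ \text{ a.e.}$$
Let $N:=\ker\mathbf D$ and $\widetilde N:=\ker\widetilde{\mathbf D}$. Assumption 2.1 holds if $N\subset\widetilde N$.

Let $\Pi$ be the predictable projection with range $N\ominus(N\cap\widetilde N)$ and kernel $\widetilde N\oplus(N+\widetilde N)^\perp$. With $w:=1/(1+\|\Pi\|)$, define a new pair by
$$\alpha\cdot R':=w\alpha\cdot R+w\Pi\alpha\cdot\widetilde R,\qquad\alpha\cdot\widetilde R':=w(\mathrm{Id}-\Pi)\alpha\cdot\widetilde R.$$
Since the range of $\Pi$ annihilates $R$,
$$\big((\mathrm{Id}-\Pi+\varepsilon\Pi)\alpha\big)\cdot(R'+\varepsilon\widetilde R')=w\alpha\cdot(R+\varepsilon\widetilde R).$$
For $\varepsilon\ne0$ the matrix $\mathrm{Id}-\Pi+\varepsilon\Pi$ is invertible, so the two markets have the same wealth processes.

The new matrices are $w(\mathbf D+\widetilde{\mathbf D}\Pi)$ and $w\widetilde{\mathbf D}(\mathrm{Id}-\Pi)$. Where $N\subset\widetilde N$, nothing changes. Elsewhere, the kernel of the second matrix contains $N+\widetilde N$, so its dimension increases strictly. After at most $d$ repetitions, $N\subset\widetilde N$ everywhere. ∎
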